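# Only Bayesian networks admit asymptotically exact local evaluation by entropies

Claude

*Autonomous unpublished manuscript*

**Abstract** Structure search for Bayesian networks is practical because the description length of the data is a signed sum of marginal entropies. We ask which other models can be evaluated this way, if the sum need only become exact as the sample grows, and only when the model is true. We prove that among discrete conditional independence models there are none. The result holds for any set of independence statements and any finite state spaces, with no graph or smoothness assumed. Equivalently, Bayesian networks are the only such models for which an entropy statistic obeys Wilks' chi-square law, and the only ones for which a product of powers of marginals is an efficient estimator. For pseudo-independent domains, we show that the exact parameter count can be updated locally, while the matching data description length cannot.

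**Keywords** Learning graphical models · Conditional independence · Description length · Local computation · Pseudo-independence

## 1. Introduction

We study the range of models that can be scored by local computation. Under the minimum description length principle, a model $M$ is charged a length $\Gamma_1(M)$ for its parameters and a length $\Gamma_2(\Delta|M)$ for a data set $\Delta$ of $K$ cases. For a Bayesian network (BN), and in particular for a decomposable Markov network (DMN), the second charge has the form

$$K\sum_A u(A)\,\hat H(A),$$

where $\hat H(A)$ is the empirical entropy of a set $A$ of variables (Lam & Bacchus, 1994). A small change of structure alters few terms.

Xiang and Lee (2006) used this form for learning in *pseudo-independent* (PI) domains, where collectively dependent variables show marginal independences. They proved that the effect of adding several links to a DMN can be evaluated on a small set of variables, the *crux*. They closed by proposing to use the marginal independences themselves to lower the parameter count, and they expected local evaluation to survive. But a code with fewer parameters must encode the data with a distribution from the smaller model. So the proposal raises a general question: which independence models can be evaluated by marginal entropies?

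An identity valid for every data set is more than a learner needs. We ask only that, for data drawn from the model, the error tend to zero after any nonrandom correction. Our main result, Theorem 13, is that a conditional independence model with this property is a BN. A directed acyclic graph is thus forced by a purely statistical requirement. Earlier classifications, discussed in Section 8, concern exact formulas and leave such approximations open.

Section 2 fixes notation, and Section 3 shows how entropy scores fail. Section 4 turns the statistical requirement into a geometric one. Section 5 studies efficiently estimated tables in a BN. Section 6 uses them to build the graph one variable at a time. Section 7 treats PI domains, and Section 8 reviews related work.

## 2. Background

### 2.1. Independence models

Let $V$ be a finite set of variables, each with finitely many and at least two values. Write $\Omega_A$ for the set of configurations of $A\subseteq V$. Distributions in models are strictly positive, and $q_A$ denotes a marginal of $q$. Logarithms are natural.

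A *conditional independence (CI) model* $M$ is the set of distributions satisfying a given list of statements $X\perp Y\mid S$, with $X,Y,S$ disjoint and $X,Y$ nonempty. It is defined by polynomial equations and contains all product distributions. A point of $M$ is *regular* if $M$ is an analytic submanifold near it. By semialgebraic stratification, regular points form a dense open subset of $M$ (Bochnak, Coste, & Roy, 1998).

In a directed acyclic graph (DAG) $D$, let $pa(w)$ be the parents of $w$, and let $fa(w)=pa(w)\cup\{w\}$. We call $w$ the *sink* of a set $Y$ if $w\in Y\subseteq fa(w)$. A set has at most one sink. The *BN model* $M_D$ consists of the distributions with $q=\prod_w q_{fa(w)}/q_{pa(w)}$. It is a connected analytic manifold, parameterized by its conditional probabilities. See Lauritzen (1996) for standard facts on BNs and DMNs.

### 2.2. Tables and tangent spaces

Given $q$, equip functions on $\Omega_V$ with the inner product $\langle f,g\rangle=\mathbb E_q[fg]$. Conditional expectation given $A$ is an orthogonal projection $E_A$ of trace $|\Omega_A|$. We write $E_A^r$ when it is taken under another distribution $r$. If $p=q(1+f)$, then

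$$p_A=q_A(1+E_Af). \tag{1}$$

A *table* is a pair $(A|B)$ with $B\subseteq A$. It is *single* if $|A\setminus B|=1$. Its space $R(A|B)$ is the range of $E_A-E_B$, that is, the functions of $A$ with conditional mean zero given $B$. This space depends on $q$.

At a regular point, the *tangent space* $T_q(M)$ is spanned by the constants and the derivatives of $\log q_t$ along curves in $M$ through $q$. For a BN there is the familiar orthogonal decomposition

$$T_q(M_D)=\mathbb R\oplus\bigoplus_w R_w,\qquad R_w=R(fa(w)|pa(w)). \tag{2}$$

### 2.3. Entropy scores

Let $\hat p$ be the empirical distribution of $K$ independent cases. The data description length is

$$\Gamma_2(\Delta|M)=-K\sup_{r\in M}\mathbb E_{\hat p}[\log r].$$

A real vector $u$ indexed by the subsets of $V$ defines the *entropy score* $\Gamma_u=K\sum_Au(A)\hat H(A)$. As $\hat H(\emptyset)=0$, we always choose $u(\emptyset)$ so that $\sum_Au(A)=1$. Define

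$$Q(p)=\prod_Ap_A^{u(A)},\qquad Z(p)=\sum_{x\in\Omega_V}Q(p)(x),\qquad \bar Q=Q/Z,\qquad \Pi_q=\sum_Au(A)E_A.$$

Let $\delta_A$ be the unit vector at $A$. A DAG has the vector

$$u_D=\delta_\emptyset+\sum_w(\delta_{fa(w)}-\delta_{pa(w)}).$$

For $u=u_D$ we have $Z\equiv1$ and $\Gamma_u=\Gamma_2(\Delta|M_D)$. Also $Q$ is the maximum likelihood estimator, and $M_D$ is its set of fixed points. In particular, $u_D$ determines $M_D$.

**Definition 1.** The score $\Gamma_u$ is *asymptotically exact* at $q\in M$ if there are constants $\gamma_K$, which may depend on $q$, such that $\Gamma_u-\Gamma_2(\Delta|M)-\gamma_K\to0$ in probability for data drawn from $q$.

The constants absorb any parameter penalty. By Stirling's formula, the definition also covers linear combinations of log Dirichlet marginal likelihoods of marginal tables.

## 3. Limitation of entropy scores

Let $x,y,z$ take values $\pm1$, and impose $x\perp y$ and $x\perp z$. The natural entropy score is $K[\hat H(V)+\hat I(x;y)+\hat I(x;z)]$, where $\hat I$ is empirical mutual information. Suppose the true means are zero and $\mathbb E[yz]\ne0$. Then $\xi=\sqrt K(\mathbb E_{\hat p}[xy],\mathbb E_{\hat p}[xz])$ has a covariance matrix $\Sigma\neq I$. In the limit, the score charges $\frac12\xi^{\top}\xi$ for the two constraints, while the true charge is $\frac12\xi^\top\Sigma^{-1}\xi$.

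The failure need not be visible on a small set of variables. Join clusters $\{x,y,a\}$ and $\{z,w,c\}$ of a DMN by a long path from $a$ to $c$, and impose $x\perp y$ and $z\perp w$. The two constraints are again correlated, through the whole path. Yet if any one variable is made independent of the rest, the model becomes a BN.

A general proof must therefore detect conflicts at any distance, and it must exclude every choice of coefficients.

## 4. Fitting vectors and their properties

In this section we express asymptotic exactness through $Q$ and $\Pi_q$. Proposition 3 gives the translation. Lemma 4 shows that $Z$ is constant to second order along the model. Lemmas 5 and 6 prepare an induction on $|V|$.

**Definition 2.** A vector $u$ *fits* a CI model $M$ if every $q\in M$ is regular and satisfies:

- (F1) $\bar Q(q)=q$;
- (F2) $\Pi_q$ is the orthogonal projection onto $T_q(M)$.

We will use the following construction twice. Suppose that $q$ satisfies (F1) and that $\Pi_q$ is a projection. For small $f$ of mean zero, (1) gives

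$$Q(q(1+f))=Z(q)\,q\Big(1+\Pi_qf+\tfrac12(\Pi_qf)^2-\tfrac12\sum_Au(A)(E_Af)^2+O(\|f\|^3)\Big). \tag{3}$$

Hence the map

$$\Psi_q(f)=(I-\Pi_q)\big(1+f-\bar Q(q(1+f))/q\big)$$

has derivative $I-\Pi_q$ at zero, and is a submersion into $\ker\Pi_q$. Its zeros near $0$ define a connected analytic manifold $\mathcal Y_q$ of distributions, whose tangent space at $q$ is the range of $\Pi_q$. It contains every nearby fixed point of $\bar Q$. If $u$ fits $M$, then $M=\mathcal Y_q$ near $q$, because their dimensions agree.

The next proposition shows that each of three statistical properties forces a fit.

**Proposition 3.** *Let $M$ be a CI model. Then $u$ fits $M$ if one of the following holds at every $q$ in a dense set of regular points.*

1. *$\Gamma_u$ is asymptotically exact at $q$.*
2. *$2(\Gamma_u-K\hat H(V))$ converges in law to $\chi^2_d$, where $d$ is the codimension of $M$ at $q$.*
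3. *$\bar Q(\hat p)$ is efficient, meaning that it differs from the maximum likelihood estimate by $o_P(K^{-1/2})$.*

**Proof:** Write $\hat p=q(1+f)$. Then $\sqrt Kf$ tends to a standard Gaussian vector in the space of mean-zero functions. Let $\Theta$ be the projection onto $T_q(M)$. The usual expansion at a regular point (van der Vaart, 1998) gives the maximum likelihood estimate $q(1+\Theta f)+O(\|f\|^2)$, and

$$-\Gamma_2/K=\mathbb E_{\hat p}[\log q]+\tfrac12\langle f,\Theta f\rangle+O(\|f\|^3).$$

By (1),

$$-\Gamma_u/K=\mathbb E_{\hat p}[\log Q(q)]+\tfrac12\langle f,\Pi_qf\rangle+O(\|f\|^3).$$

In case 1, $\log(Q(q)/q)$ must be constant, since otherwise the error fluctuates on the scale $\sqrt K$. The remaining Gaussian quadratic form must be constant, so $\Pi_q=\Theta$. In case 3, both conditions follow by comparing values and first derivatives, using (3).

In case 2, convergence forces $Q(q)=q$. The limit is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $I-\Pi_q$. Comparing moment generating functions shows that $I-\Pi_q$ is a projection of rank $d$. By density, $Q$ is the identity on $M$. Differentiating shows that $\Pi_q$ fixes $T_q(M)$, so $\Pi_q=\Theta$.

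Thus (F1) and (F2) hold on a dense set. By continuity, at every $q\in M$, (F1) holds and $\Pi_q$ is a projection. Its rank is its trace $\sum_Au(A)|\Omega_A|$, which does not depend on $q$.

Now fix any $q\in M$. Near $q$ we have $M\subseteq\mathcal Y_q$, and $M$ has regular points of dimension $\dim\mathcal Y_q$ arbitrarily close to $q$. The polynomials defining $M$ therefore vanish on an open subset of $\mathcal Y_q$, and hence on all of it. So $M=\mathcal Y_q$ near $q$. □

A fit does not say that $Q(p)$ is a distribution for every $p$. It gives the following weaker property.

**Lemma 4.** *Let $u$ fit $M$. Take analytic coordinates $(t,k)$ centered at $q\in M$ in which $M=\{k=0\}$. Then there is a symmetric trilinear form $C$ with*

$$Z-Z(q)=C(k,k,k)+O\big(\|k\|^3(\|t\|+\|k\|)\big).$$

*In particular, the third derivative of $Z$ at $q$ vanishes whenever one argument is tangent to $M$.*

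**Proof:** Sum (3) over $\Omega_V$. The linear term vanishes. The quadratic term is proportional to $\|\Pi_qf\|^2-\langle f,\Pi_qf\rangle=0$. So the first two derivatives of $Z$ vanish at every point of $M$, and Taylor's theorem applies. □

Put $c(S)=\sum_{A\supseteq S}u(A)$. Let $q$ be a product distribution, let $\phi_v$ be a nonzero mean-zero function of $v$, and let $\phi_S=\prod_{v\in S}\phi_v$. Then $E_A\phi_S$ equals $\phi_S$ if $S\subseteq A$, and is zero otherwise. Hence $\Pi_q\phi_S=c(S)\phi_S$. If $u$ fits $M$, it follows that $c(S)\in\{0,1\}$, with $c(S)=1$ exactly when $\phi_S\in T_q(M)$. Since $M$ contains all product distributions, $c(\{v\})=1$ for every $v$.

For $W=V\setminus\{v\}$ and $B\subseteq W$, define the *restriction* and the *slice* of $u$ by

$$u_W(B)=u(B)+u(B\cup\{v\}),\qquad u^v(B)=u(B\cup\{v\}).$$

Together they determine $u$. Let $M_W$ be the CI model obtained by deleting $v$ from every statement and dropping statements that become trivial. For any distribution $q_v$ of $v$, we have $r\in M_W$ if and only if $r\times q_v\in M$.

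**Lemma 5.** *If $u$ fits $M$, then $u_W$ fits $M_W$.*

**Proof:** Since $c(\{v\})=1$, we have $Q(r\times q_v)=Q_W(r)\times q_v$, where $Q_W$ belongs to $u_W$. This gives (F1). Let $r\in M_W$ and $q=r\times q_v$. On functions of $W$, both $\Pi_q$ and $\Psi_q$ act as the corresponding maps for $u_W$ at $r$. So the operator for $u_W$ is a projection. As $M=\mathcal Y_q$ near $q$, we get $M_W=\mathcal Y_r$ near $r$. This gives regularity and (F2). □

The next lemma selects the variable to be removed. Its proof uses a PI distribution as a probe.

**Lemma 6.** *Let $u$ fit $M$, with $V\neq\emptyset$. Then one of the following holds.*

1. *Some $v$ has $u^v=\delta_{V\setminus\{v\}}$.*
2. *There are distinct $v,b$ with $u(A)=0$ whenever $\{v,b\}\subseteq A$.*

**Proof:** Choose a product distribution $q$ and functions $\phi_v$ taking the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb E\phi_v^2=\mathbb E\phi_v^3=2$.

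Suppose some statement $X\perp Y\mid S$ involves all of $V$. Take $v\in X$ and $b\in Y$. For $r\in M$, $\log r$ is a function not involving $v$ plus a function not involving $b$. The same is true of tangent vectors. Hence $c(A)=0$ for all $A\supseteq\{v,b\}$, and Möbius inversion gives alternative 2.

Otherwise $q(1+t\phi_V)\in M$ for small $t$, since all its proper marginals are products. So $c(V)=1$. We claim that the sets with $c=0$ are closed under union. Suppose that $c(S)=c(S')=0$ and $c(U)=1$, where $U=S\cup S'$. Put

$$p=q(1+t_1\phi_S+t_2\phi_{S'}+t_3\phi_U).$$

In $\log(Q(p)/q)$, the only linear term is $t_3\phi_U$. The coefficient of $t_1t_2$ is $-\phi_S\phi_{S'}$, and that of $t_1t_2t_3$ is $2\phi_S\phi_{S'}\phi_U$. So the coefficient of $t_1t_2t_3$ in $Z(p)$ is $\mathbb E[\phi_S\phi_{S'}\phi_U]=2^{|U|}$. As $\phi_U$ is tangent, this contradicts Lemma 4.

Since $c(V)=1$, some $v$ lies in no set with $c=0$. Möbius inversion gives alternative 1. □

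## 5. Efficient tables in a Bayesian network

In this section $D$ is a DAG on a set $W$. We single out the tables whose empirical estimates cannot be improved, to first order, by knowing that the distribution lies in $M_D$. Proposition 9 shows that such a table can be made a factor of the network.

**Definition 7.** A table $(A|B)$ is *efficient* if $R(A|B)\subseteq T_q(M_D)$ for all $q\in M_D$.

Inefficiency is visible at almost every distribution and in every configuration of $B$.

**Lemma 8.** *Let $(A|B)$ be inefficient. For all $q$ in a dense open subset of $M_D$ and every $\beta\in\Omega_B$, some $\tau\in R(A|B)$ vanishes outside the event $\{B=\beta\}$ and is not in $T_q(M_D)$.*

**Proof:** Consider the operator $(I-\Theta)\,1_\beta\,(E_A-E_B)$, where $\Theta$ projects onto (2) and $1_\beta$ is multiplication by the indicator of $\{B=\beta\}$. It is analytic in $q$. For some $\beta$ it is not identically zero. Relabeling the values of variables preserves $M_D$, so the same holds for every $\beta$. Each of these finitely many operators is then nonzero on a dense open set. □

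We need a supply of test distributions. For each $w$, fix a $\pm1$-valued function $\chi_w$ of $w$ and a distribution $q_w^0$ under which it has mean zero. Write $\chi_S=\prod_{w\in S}\chi_w$. A *sign network* chooses some *active* variables $w$ and nonempty *inputs* $S_w\subseteq pa(w)$, and sets

$$q=\prod_wq^0_w\prod_{w\text{ active}}\big(1+\tfrac12\chi_w\chi_{S_w}\big)\in M_D.$$

For active $w$, the sign $\chi_w$ is $\chi_{S_w}$ times an independent noise sign of mean $1/2$.

We use the following observation.

**(O)** *If a nonempty set $Y$ precedes all active variables in a topological order, then the projection of $\chi_Y$ onto $R_w$ is zero unless $w$ is the sink of $Y$.*

Indeed, the variables up to the last element of $Y$ are independent, which settles the claim for those $w$. For later $w$ it follows from the local Markov property.

**Proposition 9.** *Let $(A|B)$ be an efficient single table, with $A=B\cup\{a\}$. Let $F\subseteq W$ be such that $R(A|B)\perp R_w$ for all $w\in F$ and all $q\in M_D$. Then $a\notin F$, and there is a DAG $D'$ with $u_{D'}=u_D$ in which $a$ has parent set $B$ and each $w\in F$ keeps its parents.*

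**Proof:** By (2), $R(A|B)\subseteq\bigoplus_{w\notin F}R_w$. So in the situation of (O), if $\chi_Y$ is not orthogonal to $R(A|B)$, then $Y$ has a sink outside $F$. With no active variables, $\chi_A\in R(A|B)$. Hence $A$ has a sink $w_0\notin F$.

*Building a chain.* Suppose we have $w_0,\dots,w_l\notin F$, where $w_{j+1}$ is the sink of $pa(w_j)$ for $j<l$, and $pa(w_j)\not\subseteq B$ for all $j\le l$. We show that $Y=pa(w_l)$ has a sink outside $F$. Note that $A$ and all the sets $fa(w_j)$ lie in $\{w_0,\dots,w_l\}\cup Y$.

We build a forest of arrows of $D$ leading from $Y\setminus A$ into $A$.

- If $a\notin Y$, start at $a$ and repeatedly step to a parent outside $B$ until $Y$ is reached. Put this path in the forest. It meets $A$ only at $a$.
- For each remaining $y\in Y\setminus A$, add the path $y\to w_l\to\dots\to w_0$, stopped at the first vertex that is in $A$ or already in the forest. It stops because $w_0\in A$.

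The leaves of the forest are $Y\setminus A$. Its vertices in $A$ are exactly its roots, which form a set $U$ disjoint from $Y$. Either $a\in Y$ or $a\in U$.

Activate each non-leaf vertex of the forest, with its immediate predecessors in the forest as inputs. Each root sign is the product of the leaf signs of its tree and some noise signs. Different trees have disjoint nonempty sets of leaves outside $A$. So the variables of $A$ are independent of one another and of the noises, with marginals $q^0_w$. Therefore

$$E_A\chi_Y=2^{-e}\,\chi_{(Y\cap A)\cup U},$$

where $e$ is the number of active variables. This is a nonzero element of $R(A|B)$, so $\chi_Y$ is not orthogonal to that space. All active variables follow $Y$. Hence $Y$ has a sink $w_{l+1}\notin F$.

*Reversing the chain.* The chain moves backward in a topological order, so it ends at some $w_k$ with $P=pa(w_k)\subseteq B$. Put $S=\{w_0,\dots,w_k\}$. We have

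$$\sum_{j=0}^k(\delta_{fa(w_j)}-\delta_{pa(w_j)})=(\delta_{fa(w_0)}-\delta_P)+\sum_{j=1}^k(\delta_{fa(w_j)}-\delta_{pa(w_{j-1})}).$$

Each bracket on the right is a difference for two nested sets. The set $fa(w_j)\setminus pa(w_{j-1})$ consists of the variables that occur in $fa(w_j)$ and in no $fa(w_i)$ with $i<j$. So these sets, together with $fa(w_0)\setminus P$, partition $S$.

In each bracket, enlarge the smaller set to the larger one a variable at a time. Give each added variable the current set as its parents. In the first bracket $P\subseteq B\subset A\subseteq fa(w_0)$, so we can add $B\setminus P$ first and $a$ next.

The resulting graph $D'$ has $u_{D'}=u_D$, and only the parents of $S$ have changed. It has no cycle within $S$. Every arrow entering $S$ comes from $P$, and in $D$ each element of $P$ is an ancestor of all of $S$. So no path of unchanged arrows leads from $S$ to $P$, and $D'$ is acyclic. Finally, $a\in S$ and $S\cap F=\emptyset$. □

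## 6. Inserting a variable

In this section we complete the induction. Throughout, $u$ fits $M$, $W=V\setminus\{v\}$, and $D$ is a DAG on $W$ with $u_W=u_D$ and $M_W=M_D$. Efficiency refers to $M_D$. Lemmas 10 and 11 constrain the tables that make up the slice $u^v$. Proposition 12 chooses them all to be efficient, and Theorem 13 installs them in $D$.

### 6.1. Expansions of the slice

An *expansion* is an identity

$$u^v=\delta_{A_0}+\sum_{i=1}^m(\delta_{A_i}-\delta_{B_i}),\qquad B_i\subseteq A_i\subseteq W.$$

For $q\in M_D$, put $P_0=E_{A_0}$ and $P_i=E_{A_i}-E_{B_i}$. Let $\Pi^v=\sum_{i\geq0}P_i$.

**Lemma 10.** *For every expansion and every $q\in M_D$, the projections $P_0,\dots,P_m$ have mutually orthogonal ranges.*

**Proof:** At $q\times q_v^0\in M$ we have $\Pi(\chi_vg)=\chi_v\Pi^vg$ for every function $g$ of $W$. Hence $\Pi^v$ is an orthogonal projection. For $g$ in the range of $P_i$,

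$$\|g\|^2\ge\langle g,\Pi^vg\rangle=\|g\|^2+\sum_{j\ne i}\|P_jg\|^2.\qquad\square$$

A *route* to table $i$ is a sequence of indices $0=l_0,l_1,\dots,l_h$ with $B_{l_{e+1}}\subseteq A_{l_e}$ for $e<h$, and $B_i\subseteq A_{l_h}$. Under any distribution, induction along the route gives

$$P_{l}\,g=0\text{ for all }l\text{ on the route}\quad\Longrightarrow\quad E_{B_i}g=0. \tag{4}$$

The following lemma is the analytic core of the proof. Its second part detects conflicts like the long path of Section 3.

**Lemma 11.** *For every expansion, the following hold.*

1. *If table $i$ is inefficient, then $E_{B_i}(I-\Pi^v)=0$ at every $q\in M_D$.*
2. *If tables $i\ne j$ each have a route that avoids both $i$ and $j$, then one of them is efficient.*

**Proof:** Fix $q\in M_D$ and $n\perp T_q(M_D)$, and let $r=q(1+sn)$ for small $s$. By (2), $E_{fa(w)}n=E_{pa(w)}n$ for all $w$. So (1) gives $Q_W(r)=q$.

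*A family of perturbations.* Choose $\tau_i\in R(A_i|B_i)$ for $i\geq1$, with sum $\tau$, and choose $f\in\ker\Pi^v$. Let $P^r_i$ be the projections taken under $r$, and define

$$G_s=I-\Pi^v+\sum_{i\ge0}P_iP_i^r,\qquad g=G_s^{-1}(\tau+sf).$$

As $G_0=I$, the function $g$ is analytic in $s$ near zero. By Lemma 10, $P_0^rg=0$ and $P_iP_i^rg=\tau_i$. Thus $P_i^rg$ differs from $\tau_i$ by a function of $B_i$, and so

$$P_i^rg=\tau_i+\mu_i,\qquad\mu_i=-E^r_{B_i}\tau_i.$$

Consider $p(s,\varepsilon)=(r\times q_v^0)(1+\varepsilon\chi_vg)$. By (1),

$$Q(p)=(q\times q_v^0)\prod_{i\ge1}\frac{1+\varepsilon\chi_vE^r_{A_i}g}{1+\varepsilon\chi_vE^r_{B_i}g}.$$

The coefficient of $\varepsilon^2$ in $Z(p)$ is therefore

$$\Phi(s)=\sum_{1\le i<j}\langle\tau_i+\mu_i,\tau_j+\mu_j\rangle-\sum_{i\ge1}\langle\mu_i,E^r_{B_i}g\rangle. \tag{5}$$

*We claim that $\Phi(s)=O(s^3)$.* Since $u_W=u_D$, we have $Z(r'\times q_v^0)=1$ for every distribution $r'$ on $W$. The first derivative of $Z$ also vanishes at these points. Indeed, the remaining directions are spanned by products of a mean-zero function of $v$ and a function of $W$, and the first-order change of $Q$ in such a direction sums to zero over $v$.

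Apply Lemma 4 at $q\times q_v^0$. The direction $\chi_v\tau$ is tangent to $M$, so the coordinate $k$ of $p(s,\varepsilon)$ has the form

$$k=s\nu+\varepsilon^2\sigma+O(s^2+|s\varepsilon|+|\varepsilon|^3).$$

Differentiating the identity $dZ=0$ twice along $p(s,0)$ gives $C(\nu,\nu,\cdot)=0$. On substituting $s=\lambda\varepsilon^2$, we obtain

$$Z-1=\varepsilon^6\big(3\lambda\,C(\nu,\sigma,\sigma)+C(\sigma,\sigma,\sigma)\big)+O(|\varepsilon|^7).$$

The substitution sends distinct monomials in $(s,\varepsilon)$ to distinct monomials in $(\lambda,\varepsilon)$. The terms $\varepsilon^2$, $s\varepsilon^2$ and $s^2\varepsilon^2$ become $\varepsilon^2$, $\lambda\varepsilon^4$ and $\lambda^2\varepsilon^6$. None of these occurs, which proves the claim.

We also note that if $\tau_i$ vanishes outside $\{B_i=\beta\}$, then

$$\mu_i=-s\,\frac{\langle n,\tau_i\rangle}{q_{B_i}(\beta)}\,1_\beta+O(s^2). \tag{6}$$

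*Part 1.* Take $q$ in the dense set of Lemma 8, and any $\beta$. Choose $\tau_i$ as in that lemma, set all other $\tau_j$ to zero, and choose $n$ with $\langle n,\tau_i\rangle\ne0$. Subtract (5) with $f=0$ from (5) with a given $f\in\ker\Pi^v$. By (6), the difference is

$$s^2\langle n,\tau_i\rangle\,(E_{B_i}f)(\beta)+O(s^3).$$

The claim gives $E_{B_i}f=0$. Continuity extends the operator identity to all of $M_D$.

*Part 2.* Suppose both tables are inefficient. Take $q$ in both dense sets of Lemma 8, and take configurations $\beta_i,\beta_j$ that are restrictions of one configuration of $W$. Choose $\tau_i,\tau_j$ as in that lemma, and $n$ orthogonal to neither. Set $f$ and all other $\tau_l$ to zero.

By (4) under $r$, $E^r_{B_i}g=E^r_{B_j}g=0$. By (4) under $q$ and Lemma 10, $E_{B_i}\tau_j=E_{B_j}\tau_i=0$ and $\langle\tau_i,\tau_j\rangle=0$. So (5) reduces to $\Phi(s)=\langle\mu_i,\mu_j\rangle$. By (6), its coefficient of $s^2$ is nonzero, contradicting the claim. □

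### 6.2. Choice of expansion

In the second alternative of Lemma 6, the slice can be read from a DAG on another subset of the variables. That DAG may be oriented differently from $D$. The next proposition corrects the orientation.

**Proposition 12.** *Suppose that $b\ne v$ and $u(A)=0$ whenever $\{v,b\}\subseteq A$. Suppose also that $u_{V\setminus\{b\}}=u_{D_0}$ and $M_{V\setminus\{b\}}=M_{D_0}$ for a DAG $D_0$. Then $u^v$ has an expansion in which every table is efficient.*

**Proof:** The slices of $u$ and $u_{D_0}$ at $v$ agree. Let $A_0$ be the parent set of $v$ in $D_0$, and let $a_1,\dots,a_m$ be its children in topological order. Let $B_i$ be the parents of $a_i$ other than $v$, and let $A_i=B_i\cup\{a_i\}$. These sets form an expansion.

Say that $i\ge1$ *hangs from* $0$ if $B_i\subseteq A_0$. Otherwise, say that it hangs from $j$ if $a_j$ is the sink of $B_i$ in $D_0-v$. In that case $j<i$ and $B_i\subseteq A_j$. This defines a forest on $\{0,\dots,m\}$. Let $J$ be the tree containing $0$.

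*Tables outside $J$.* Let $i\notin J$. Follow the forest from $i=i_0$ through $i_1,\dots,i_l=k$, where $k\ge1$ hangs from nothing. Take the following sign network on $D_0-v$. If $l=0$, no variable is active. Otherwise $a_k$ has inputs $B_k$, and $a_{i_h}$ has the single input $a_{i_{h+1}}$ for $1\le h<l$.

With $v$ and $b$ added as independent variables, this distribution lies in $M$. So with only $b$ added, it lies in $M_D$. Put $f=\chi_{B_k}$. By (O), $P_jf=0$ for all $j\ge1$. Also $P_0f=0$, since $A_0\cup B_k$ precedes the active variables and $B_k\not\subseteq A_0$. Thus $f\in\ker\Pi^v$.

But $E_{B_i}f\ne0$. This is clear if $l=0$. If $l\geq1$, then $f$ is correlated with the sign of $a_{i_1}\in B_i$. By Lemma 11(1), table $i$ is efficient.

*Tables in $J$.* Label each node $j$ of $J$ by $A_j$. Where $i$ hangs from $j$, subdivide the edge by a new node. Label that node and its two edges by $B_i$.

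Any node of the subdivided tree can serve as the root of an expansion. Its label plays the role of $A_0$. Every other node $X$ contributes the table $(X|e)$ formed from its label and the label of its edge $e$ toward the root. The tables outside $J$ are kept. This is an expansion because the tree always contributes the sum of $\delta$ over node labels minus the sum over edge labels.

For each incident pair with $(X|e)$ inefficient, call the component containing $X$ after deletion of $e$ its *side*. That pair is used exactly when the root is not in its side. Such an $X$ is an original node, because a new node gives a table whose space is zero.

We claim that any two sides meet. Suppose the sides of $(X|e)$ and $(Y|e')$ are disjoint. The new node at the other end of $e$ lies in neither side, so take it as root. Both tables are then used, and neither $X$ nor $Y$ lies on the path from the root to the other. These paths provide the routes required by Lemma 11(2), a contradiction.

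Pairwise intersecting subtrees of a tree have a common node. Rooting at a node common to all sides gives the required expansion. □

### 6.3. The characterization

We can now prove the main result.

**Theorem 13.** *For a CI model $M$ on any finite state spaces, the following are equivalent.*

1. *$M=M_D$ for some DAG $D$.*
2. *Some entropy score is asymptotically exact on a dense subset of $M$.*
3. *Some statistic $K\sum_A\alpha(A)\hat H(A)$ converges in law to $\chi^2_d$ on a dense set of regular points, where $d$ is the local codimension of $M$.*
4. *Some estimator proportional to $\prod_A\hat p_A^{\,u(A)}$ is efficient on a dense set of regular points.*

**Proof:** Statement 1 implies the others by taking $u=u_D$ and applying Wilks' theorem. By Proposition 3, each of the others gives a vector $u$ that fits $M$. For statement 3, take $u=\alpha/2+\delta_V$ on nonempty sets.

We prove by induction on $|V|$ that if $u$ fits $M$, then $u=u_{D^+}$ and $M=M_{D^+}$ for some DAG $D^+$. The case $V=\emptyset$ is trivial.

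Take $v$ from Lemma 6. By Lemma 5 and induction, there is a DAG $D$ on $W=V\setminus\{v\}$ with $u_W=u_D$ and $M_W=M_D$. The slice $u^v$ has an expansion with only efficient tables. In the first alternative of Lemma 6 no tables are needed. In the second, apply induction to $V\setminus\{b\}$ and then Proposition 12.

Split each table into single tables by adding one variable at a time. Their spaces lie in the original spaces, so they are efficient. We obtain an expansion

$$u^v=\delta_{A_0}+\sum_i(\delta_{B_i\cup\{a_i\}}-\delta_{B_i}).$$

Apply Proposition 9 to these tables in turn, with $F$ the set of variables $a_j$ already treated. Its orthogonality hypothesis is Lemma 10. Neither $u_D$ nor $M_D$ changes in the process. At the end, the $a_i$ are distinct and $pa(a_i)=B_i$ for every $i$.

No $a_i$ is in $A_0$ or is an ancestor of an element of $A_0$. Otherwise take a directed path, possibly of length zero, from $a_i$ to some $y\in A_0$. Activate each later vertex of the path with its predecessor as input. Then $\chi_{a_i}$ lies in the range of $P_i$ and is correlated with $\chi_y$, contradicting Lemma 10.

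Hence adding $v$ to $D$, with parents $A_0$ and children $a_i$, produces a DAG $D^+$. The vectors $u_{D^+}$ and $u$ have the same restriction and the same slice, so they are equal.

By (F1), $M\subseteq M_{D^+}$. By (F2) and (2), the two manifolds have the same dimension. So $M$ is open in $M_{D^+}$. It is also closed and nonempty, and $M_{D^+}$ is connected. Therefore $M=M_{D^+}$. □

For smooth models, the failure is typical.

**Corollary 14.** *Let a CI model be a connected analytic manifold and not a BN model. Then each entropy score fails to be asymptotically exact at almost every distribution of the model.*

**Proof:** Asymptotic exactness at $q$ implies (F1) and (F2) at $q$. These are analytic conditions, so if they hold on a set of positive measure, they hold everywhere. The proof of Theorem 13 would then make the model a BN. □

## 7. Local evaluation in pseudo-independent domains

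We return to the proposal of Xiang and Lee. Proposition 15 confirms their expectation for the parameter count. Corollary 16 and Proposition 17 show that it fails for the matching data description length.

Let $G$ be chordal. Let $\mathcal S$ be a family of complete sets that is closed under subsets and contains all singletons. Let $M(G,\mathcal S)$ consist of the DMN distributions on $G$ under which the variables of each $S\in\mathcal S$ are mutually independent. The next count is known for a single cluster (Boege, Petrović, & Sturmfels, 2022, Corollary 11), and it extends directly.

**Proposition 15.** *$M(G,\mathcal S)$ is a connected analytic manifold of dimension*

$$\sum_{v\in V}(|\Omega_v|-1)+\sum_{S\text{ complete},\,S\notin\mathcal S}\ \prod_{v\in S}(|\Omega_v|-1).$$

**Proof:** DMN distributions correspond analytically to consistent families of positive cluster marginals. Let $\bar q$ be the product of the one-variable marginals. Each cluster marginal is uniquely $\bar q_C(1+\sum_{S\subseteq C,|S|\ge2}h_S)$, where $h_S$ is a function of $S$ with $\bar q$-mean zero in each coordinate. Consistency means that the clusters share these terms. The constraints say that $h_S=0$ for $S\in\mathcal S$. The other terms are free subject to positivity, and scaling them to zero connects any point to a product distribution. □

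Suppose links are added, and $\mathcal S$ gains only newly complete sets. All new terms then lie in new cliques, whose union is the crux. So the count is updated locally.

Call a CI model a *PI model* if there are disjoint sets $X,Y$ such that each $x\in X$ is independent of each $y\in Y$ throughout the model, while $X$ and $Y$ are dependent in some member. This is what results from imposing the marginal independences of a full or partial PI subdomain while retaining its collective dependence.

**Corollary 16.** *No PI model has property 2, 3 or 4 of Theorem 13.*

**Proof:** Otherwise the model is some $M_D$. Count each variable as its own ancestor. If $x\in X$ and $y\in Y$ have a common ancestor, a sign network along paths from a last such ancestor makes them correlated. So $X$ and $Y$ have disjoint sets of ancestors, and they are independent throughout $M_D$. This is a contradiction. □

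One might hope to replace entropies by other functions of the crux data. This fails already with clusters of three binary variables.

**Proposition 17.** *Let $x,y_1,\dots,y_m$ take values $\pm1$, with $m\ge3$. Let $M'$ be the DMN with clusters $\{x,y_i,y_{i+1}\}$ and the constraints $x\perp y_i$ for all $i$. Let $M$ be obtained by deleting the two links at $y_m$, so that the crux is $\{x,y_{m-1},y_m\}$. There is $q\in M'$ under which no statistic that ignores some variable outside the crux approximates $\Gamma_2(\Delta|M')-\Gamma_2(\Delta|M)$ within $o_P(1)$.*

**Proof:** Let $x$ be uniform. Given $x=1$, let the $y_i$ form a symmetric stationary Markov chain with correlation $\rho\in(0,1)$. Given $x=-1$, let them be independent and uniform.

Let $\Lambda_j$ be the increase in data length caused by imposing the constraints on the DMN over $x,y_1,\dots,y_j$. The increment to be evaluated is

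$$-K\hat I(y_m;x,y_{m-1})+\Lambda_m-\Lambda_{m-1}.$$

At $q$, the constraints have gradients $xy_i$, which are tangent to the unconstrained DMN. Their covariances are $\Sigma_{ij}=(\rho^{|i-j|}+1_{i=j})/2$. Put $\xi_i=\sqrt K\,\mathbb E_{\hat p}[xy_i]$. By the expansion in Proposition 3, $2\Lambda_j$ equals $\xi^\top\Sigma^{-1}\xi+o_P(1)$, with $\xi$ and $\Sigma$ restricted to the first $j$ indices. Hence

$$\Lambda_m-\Lambda_{m-1}=\frac{1}{2\sigma^2}\Big(\xi_m-\sum_{i<m}\beta_i\xi_i\Big)^2+o_P(1),$$

where $\beta_i$ and $\sigma^2>0$ are the regression coefficients and residual variance under $\Sigma$. As $\rho\to1$, every $\beta_i$ tends to $1/m$. Fix $\rho$ so that none is zero.

For $i\le m-2$, condition on all data except the values of $y_i$. The mutual information term and the other $\xi_j$ are then fixed. By the central limit theorem for bounded independent terms, $\xi_i$ keeps a Gaussian fluctuation of positive limiting variance. So the increment does not concentrate conditionally. □

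## 8. Related work

Geiger, Meek, and Sturmfels (2006) showed that an undirected graphical model has a rational maximum likelihood estimator exactly when it is decomposable. Huh (2014) and Duarte, Marigliano, and Sturmfels (2021) described all discrete models with rational estimators through Horn uniformization. These results start from an identity valid for all data. Theorem 13 assumes only agreement to second order along the model, which a high algebraic degree of the estimator does not in itself exclude.

The vectors $u_D$ and $c$ are, up to conventions, the standard and characteristic imsets (Studený, 2005; Studený, Hemmecke, & Lindner, 2010). Andrews et al. (2022) and Hu and Evans (2023) extended imset scores to mixed graphs, in order to avoid iterative fitting. Consistency of such scores is compatible with our result, since it tolerates errors of order $O_P(1)$. Theorem 13 shows that outside BNs no choice of coefficients removes the error or restores the chi-square calibration.

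Several ingredients have precedents. Evans (2018) studied tangent spaces at independence through interaction terms. The decomposition (2) underlies efficient estimation in DAG models (Guo, Perković, & Rotnitzky, 2023). Definition 7 is a first-order relative of collapsibility (Asmussen & Edwards, 1983). The graph operation in Proposition 9 is the familiar re-rooting of a junction tree, related to the equivalence transformations of Chickering (1995). Parameter counts for special PI models were given by Xiang, Lee, and Cercone (2003).

## 9. Conclusion

Among discrete CI models, evaluation by marginal entropies characterizes Bayesian networks, even when it is required only asymptotically and only under the model. The same class is characterized by Wilks' law for entropy statistics and by efficiency of product estimators. This covers undirected graphs, chain graphs, ancestral graphs and independence models with no graphical description.

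For PI domains, a learner can keep the unconstrained DMN and its local score, or impose the marginal independences and save parameters. In the second case no entropy score is asymptotically exact, and an accurate increment may need every variable. Our proof relies on discrete interaction terms and, in Lemma 6, on the model being defined by CI statements. We have not treated Gaussian models or other kinds of constraints.

## References

Andrews, B., Cooper, G. F., Richardson, T. S., & Spirtes, P. (2022). The m-connecting imset and factorization for ADMG models. arXiv preprint.

Asmussen, S., & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika*, *70*, 567–578.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Boege, T., Petrović, S., & Sturmfels, B. (2022). Marginal independence models. In *Proc. ISSAC 2022*. arXiv:2112.10287.

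Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. 11th Conf. on Uncertainty in Artificial Intelligence* (pp. 87–98).

Duarte, E., Marigliano, O., & Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, *27*, 135–154.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, *46*, 2623–2656.

Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics*, *34*, 1463–1492.

Guo, F. R., Perković, E., & Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, *110*, 739–761.

Hu, Z., & Evans, R. J. (2023). Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, *5*, 1–17.

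Lam, W., & Bacchus, F. (1994). Learning Bayesian belief networks: An approach based on the MDL principle. *Computational Intelligence*, *10*, 269–293.

Lauritzen, S. L. (1996). *Graphical models*. Oxford University Press.

Studený, M. (2005). *Probabilistic conditional independence structures*. Springer.

Studený, M., Hemmecke, R., & Lindner, S. (2010). Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *Proc. 5th European Workshop on Probabilistic Graphical Models*.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

Xiang, Y., & Lee, J. (2006). Learning decomposable Markov networks in pseudo-independent domains with local evaluation. *Machine Learning*, *65*, 199–227.

Xiang, Y., Lee, J., & Cercone, N. (2003). Parameterization of pseudo-independent models. In *Proc. 16th International FLAIRS Conference*.
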